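# Reductions That Preserve Queries: On the Difficulty of Encoding Formulas as Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Pitt and Warmuth reduced the prediction of boolean formulas to the prediction of DFAs, and asked whether such a reduction can also carry membership queries. The known negative answer depends on cryptographic assumptions and applies only to efficient reductions. We give an unconditional one. Suppose that distinct functions with linear size 3-CNF formulas on $n$ variables are assigned inequivalent $N$-state automata. Suppose also that the value of the automaton on any word can be found from that word and $Q$ membership queries to the formula. Then $NQ \ge 2^{\Omega(n)}$. The bound is optimal up to the constant in the exponent, holds for weighted automata over every field, and requires no part of the reduction to be computable.

For these formulas we also determine the order of the ambiguity, and of the number of head reversals, that polynomial size automata need: both are $\Theta(n/\log n)$. A further consequence is that the prediction-complete problems for logspace contain an infinite dense chain under reductions with queries. For many-one reductions, we prove lower bounds that tolerate errors or advice.

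## 1 Introduction

A prediction-preserving reduction [10] consists of a word transformation $f$ and a representation transformation $g$. Pitt and Warmuth showed that every prediction problem that can be evaluated in logspace reduces to DFA prediction. In essence, their $f$ writes down many copies of the example, and the DFA moves on to a fresh copy whenever the simulated machine moves left.

DFAs can be learned with membership queries [1], and the last open problem of [10] asks whether the reduction from formulas to DFAs can be made to support such queries. The difficulty is that the learner may ask about a word whose supposed copies disagree. The reduction then needs a *simulator*, which finds the automaton's answer by querying the formula. The copying construction has no evident simulator, but a different construction might have one. For example, it might use error-correcting codes, or consistency checks that depend on the hidden formula.

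We show that no construction works, provided that the simulator's only information about the formula comes from its membership queries. The results are as follows.

- **Size** (Theorem 6). Any one-to-one encoding of linear size 3-CNF concepts by $N$-state weighted automata, with a $Q$-query simulator, has $NQ\ge 2^{\Omega(n)}$. This statement does not mention $f$, so it excludes Turing reductions as well as many-one reductions.
- **Ambiguity and reversals** (Theorem 12). Allow NFAs with at most $k$ accepting runs per word, or two-way DFAs with at most $k$ reversals, where $2\le k\le n/\log n$. With polynomially many queries, $2^{\Theta(n/k)}$ states are necessary and sufficient for these concepts.
- **A hierarchy** (Theorem 13). For each rational $a\ge0$, unions of $(\log s)^a$ DFAs of total size $s$ are prediction-complete for logspace. No two of these problems are equivalent under reductions with queries.
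- **Errors** (Theorem 14). Allow a randomized many-one reduction to answer each query wrongly with probability $\delta\ge 2^{-o(n)}$. With polynomially many queries and a fixed, large enough polynomial word length, the optimal number of states is $1/\delta$, up to factors polynomial in $n$.
- **Advice** (Theorem 15). For formulas of size $s$ and fixed $\epsilon>0$, no exact many-one reduction of polynomial size exists even if the simulator is told $s^{1-\epsilon}$ arbitrary bits about the formula. With $O(s\log s)$ bits, one does exist.

The proof hides a boolean cube among the examples, so that each half of the cube is a small formula and two hidden points do not reveal a third. Consider a word spliced from the images of one positive and one negative example. The simulator cannot tell which half is the target, so all the corresponding automata must agree on that word. Their common answers form matrices that have low rank across each coordinate cut of the cube. By a theorem of Razborov, these matrices have low rank across *every* cut. Moving the splice one letter at a time then yields an impossibly small bound on the rank of a diagonal matrix.

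## 2 Background

The closest earlier work is that of Angluin and Kharitonov [2]. They defined reductions for prediction with membership queries (*pwm-reductions*), in which a polynomial time simulator answers each query with a constant or with one query to the original concept. Building on Kearns and Valiant [9], they showed that formulas are not predictable with queries if quadratic residuosity, RSA inversion, or factoring Blum integers is intractable. Together with [1], this excludes a pwm-reduction from formulas to DFAs under those assumptions. They also transferred the hardness to unions of DFAs, NFAs and two-way DFAs. More recent hardness results for prediction with queries, such as [3,5], likewise use cryptographic assumptions.

An argument of this kind says nothing about inefficient reductions. Nor does it apply when the source problem is easy to predict. Our source problem is a subclass of 3-CNF, which is predictable without any queries [14].

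Beimel, Bergadano, Bshouty, Kushilevitz and Varricchio [4] learn many concept classes with queries by representing them as weighted (multiplicity) automata. They also prove unconditional size lower bounds for automata that compute certain DNF formulas while reading each variable once. Those bounds do not survive a word transformation, since the copying construction gives every DNF formula a small DFA. We know of no earlier unconditional lower bound that allows arbitrary transformations.

Several of our tools are borrowed. Lemma 7 is Razborov's theorem on submodular complexity measures [11], specialized to rank. He used it to show that a method for proving formula lower bounds must fail, whereas here it is a step in a lower bound. Sliding a cut along a word is familiar from the analysis of counterexamples by Rivest and Schapire [12]. Making positive examples hard to find, so that queries become useless, is the idea behind the signature construction of [2]. Our treatment of advice uses the presampling method [13,8,6].

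## 3 Definitions

Throughout, $\Sigma$ is a fixed finite alphabet, $\mathbb F$ is any field, and $X=\{0,1\}^n$ with $n$ sufficiently large. The parameters $N,Q,L$ are positive integers. Constants in lower bounds depend only on $|\Sigma|$. We identify a set with its characteristic function.

We use the terminology of [10]. A *prediction problem* $R$ is a set of representations $r$, each denoting a language $c(r)$. The class $\mathcal R_{\mathcal{LOG}}$ consists of the problems for which $\{(r,w):w\in c(r)\}$ is in logspace. The problems $R_{DFA}$ and $R_{BF}$ are those of DFAs and of boolean formulas.

**Definition 1** *A* series *is a function $A:\Sigma^*\to\mathbb F$. Its* rank *is the rank of its Hankel matrix $(A(uv))_{u,v\in\Sigma^*}$.*

A weighted automaton with $N$ states computes a series of rank at most $N$, since $A(uv)$ is the inner product of two $N$-dimensional vectors determined by $u$ and by $v$. Special cases are the language of a DFA and, over $\mathbb Q$, the number of accepting runs of an NFA. Rank is subadditive under sums and submultiplicative under pointwise products. The next fact is standard.

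**Lemma 2** *Two distinct series of rank at most $N$ differ on a word of length less than $2N$.*

**Proof:** Their difference $A$ is nonzero and has rank at most $2N$. Let $V_j$ be the span of its Hankel rows indexed by words of length at most $j$. Row $u\sigma$ is obtained from row $u$ by a linear map that depends only on the letter $\sigma$. Hence if $V_{j+1}=V_j$, then $V_j$ contains every row. Since $\dim V_0=1$, the space $V_{2N-1}$ contains every row. The column of the empty word is nonzero, so it is nonzero in some row of index shorter than $2N$. □

**Definition 3** *Let $C$ be a class of subsets of $X$. An* $(N,Q)$-encoding *of $C$ assigns to each $c\in C$ a series $g(c)$ of rank at most $N$, subject to the following condition. For each word $z$ of length less than $2N$ there is a randomized decision tree $h_z$ (the* simulator*) that makes at most $Q$ membership queries and whose output $h_z^c$ on oracle $c$ satisfies*

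$$\Pr[h_z^c=g(c)(z)]\ge 2/3\qquad\text{for all }c\in C.$$

*The encoding is* faithful *iff $g$ is one-to-one.*

**Definition 4** *$R$* query-reduces *to $R'$ (written $R\trianglelefteq_Q R'$) iff there are polynomials $q,q'$ with the following property. For all $s$ and $m$ there is a map $g$, taking each $r\in R$ of length at most $s$ to some $g(r)\in R'$ of length at most $q(s,m)$, such that*

(1) *for each $w$ of length at most $m$, membership of $w$ in $c(r)$ can be decided by queries to $c(g(r))$;*

(2) *for each $z$, membership of $z$ in $c(g(r))$ can be decided by $q'(s,m,|z|)$ queries to $c(r)$.*

*The deciding procedures may be adaptive, may err with probability $1/3$, and may depend arbitrarily on everything except $r$.*

**Comments:** Definition 4 is deliberately generous, since we use it for negative results. It includes pwm-reductions, complemented labels, and randomized Turing reductions. We use condition (1) only to conclude that different concepts have different images.

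The simulator may ask far more queries than there are bits in $r$, but it is not shown the learner's sample. Some restriction of this kind is unavoidable, because an unbounded procedure with a large enough sample can predict on its own. Section 6 determines nearly how much the simulator may be told.

**Definition 5** *$LIN_n$ is the class of solution sets in $X$ of systems of linear equations over $GF(2)$ with at most three variables per equation.*

At most $n$ equations are ever needed, so each member of $LIN_n$ has a 3-CNF formula with at most $4n$ clauses. The class contains the empty set and all singletons. It is closed under intersection, translation, and permutation of coordinates.

## 4 Automata Encodings

**Theorem 6** *Over any field, every faithful $(N,Q)$-encoding of $LIN_n$ satisfies $NQ\ge 2^{\Omega(n)}$.*

A DFA that stores the truth table has at most $2^{n+1}$ states and a one-query simulator, so only the constant in the exponent can be improved.

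Theorem 6 is proved through four lemmas. Let $Y=\{0,1\}^d$ and $K=2^d$. A *half-cube* is one of the $2d$ sets $\{y\in Y:y_i=b\}$, and the letter $H$ always denotes a half-cube. For a $Y\times Y$ matrix $M$ and a set $S\subseteq Y$, let $\mu_M(S)$ be the rank of the submatrix with rows $S$ and columns $\overline S=Y\setminus S$.

**Lemma 7** (Razborov [11]) *For every $M$ and $S$, $\ \mu_M(S)\le 2\sum_H\mu_M(H)$.*

**Proof:** We include Razborov's argument for completeness. Write $\mu=\mu_M$. Let $V_S\subseteq\mathbb F^Y$ be spanned by the unit vectors indexed by $S$ together with the rows of $M$ indexed by $S$. Then $\dim V_S=|S|+\mu(S)$. Since $V_{S\cup T}=V_S+V_T$ and $V_{S\cap T}\subseteq V_S\cap V_T$,

$$\mu(S\cup T)+\mu(S\cap T)\le\mu(S)+\mu(T).\tag{1}$$

In particular, each term on the left is at most the right side.

Call $T$ *$j$-random* if it is uniform among the sets that depend only on the first $j$ coordinates, and let $a_j$ be the expectation of $\mu(T)$ for such a set. Thus $a_0=0$. Let $T,T'$ be independent and $(j-1)$-random, and let $H=\{y:y_j=1\}$. Both $(T\cap H)\cup(T'\cap\overline H)$ and $(T\cup H)\cap(T'\cup\overline H)$ are $j$-random. By (1),

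$$2a_j\le \mathbf E\big[\mu(T\cap H)+\mu(T\cup H)+\mu(T'\cap\overline H)+\mu(T'\cup\overline H)\big]\le 2a_{j-1}+\mu(H)+\mu(\overline H).$$

Therefore $a_d\le\frac12\sum_H\mu(H)$.

Now let $T$ be a uniform subset of $Y$, and let $U$ be the complement of the symmetric difference of $T$ and $S$. Each of $T,U,\overline T,\overline U$ is uniform, and $S=(T\cap U)\cup(\overline T\cap\overline U)$. Hence $\mu(S)\le4a_d$. □

For $z,z'\in\Sigma^L$ and $0\le t\le L$, the *splice* $z*_tz'$ consists of the first $t$ letters of $z$ followed by the last $L-t$ letters of $z'$.

**Lemma 8** *For each $y\in Y$, let $z_y\in\Sigma^L$ be a word and let $\varphi_y:\Sigma^L\to\mathbb F$ be any function. For each $H$, let $A_H$ be a series of rank at most $N$. A* test *is a tuple $(H,t,y,y')$ with $y\in H$, $y'\notin H$ and $0\le t\le L$. It* fails *iff*

$$A_H(z_y*_tz_{y'})\ne\varphi_y(z_y*_tz_{y'}).$$

*If $\Delta$ tests fail, then the matrix $M_0=(\varphi_y(z_{y'}))_{y,y'\in Y}$ satisfies*

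$$\operatorname{rank}M_0\le1+8|\Sigma|dLN+4|\Sigma|\Delta.$$

**Proof:** Put $M_t(y,y')=\varphi_y(z_y*_tz_{y'})$. For $t=0$ this is the matrix in the statement. The rows of $M_L$ are constant, so $\operatorname{rank}M_L\le1$.

Let $\Delta_{H,t}$ count the failed tests with given $H$ and $t$. On $H\times\overline H$, the matrix with entries $A_H(z_y*_tz_{y'})$ is made of rows and columns of the Hankel matrix of $A_H$, so its rank is at most $N$. Changing one entry changes rank by at most one. Hence

$$\mu_{M_t}(H)\le N+\Delta_{H,t}.$$

For $1\le t\le L$, let $D_t=M_t-M_{t-1}$. For $\sigma\in\Sigma$, let $S_\sigma$ be the set of $y$ such that the $t$-th letter of $z_y$ is $\sigma$. If $y,y'\in S_\sigma$, then $z_y*_tz_{y'}$ and $z_y*_{t-1}z_{y'}$ are the same word, so $D_t(y,y')=0$. The rows of $D_t$ indexed by $S_\sigma$ therefore have rank exactly $\mu_{D_t}(S_\sigma)$.

The sets $S_\sigma$ may be arbitrarily complicated, but Lemma 7 applies to them:

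$$\operatorname{rank}D_t\le\sum_\sigma\mu_{D_t}(S_\sigma)\le2|\Sigma|\sum_H\big(2N+\Delta_{H,t}+\Delta_{H,t-1}\big).$$

Sum over $t$ and use $M_0=M_L-\sum_tD_t$. □

Note that the number of tests is $2d(L+1)K^2/4\le dLK^2$. We next hide the cube $Y$ inside $X$.

**Lemma 9** *There is a constant $0<\beta<1$ such that, whenever $1\le d\le\beta n$, there is a random one-to-one map $e:Y\to X$ with these properties:*

(i) *$e(H)\in LIN_n$ for every $H$;*

(ii) *each $e(y)$ is uniform in $X$;*

(iii) *if $y''\notin\{y,y'\}$, where possibly $y=y'$, then given any values of $e(y)$ and $e(y')$, each value of $e(y'')$ has probability at most $2^{-\beta n}$.*

**Proof:** By Gallager [7], there are constants $k\ge3$ and $\gamma>0$ with the following property. For every large multiple $\ell$ of $k$, some binary linear code of length $\ell$ has dimension and minimum distance at least $\gamma\ell$, and is defined by at most $\ell$ parity checks on $k$ variables each.

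Take the largest such $\ell$ with $k\ell\le n/2$, and put $\beta=\gamma/(4k)$, so that $\gamma\ell\ge\beta n$. Split each check into equations on three variables by adding variables for its partial sums. This keeps the dimension, does not decrease the distance, and leaves the length at most $n/2$. Extend the length to $n$ with coordinates that are always zero. Finally, choose an information set and force all but $d$ of its coordinates to zero.

Let $E(y)$ be the codeword whose remaining information coordinates are $y$. Then $E$ is linear, $E(y)$ has weight at least $\beta n$ for $y\ne0$, and $E(H)\in LIN_n$ for every $H$. Define

$$e(y)=u+\pi(E(y)),$$

where $u\in X$ and the coordinate permutation $\pi$ are uniform and independent. Properties (i) and (ii) are immediate.

For (iii), let $v=E(y+y')$ and $v'=E(y+y'')$. Knowing $e(y)$ and $e(y')$ amounts to knowing $e(y)$ and $\pi(v)$, and $e(y)$ is independent of $\pi$. So $\pi$ is conditionally uniform among the permutations with the given value of $\pi(v)$.

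Let $v$ have weight $a$. Let $v'$ have $a_1$ ones inside the support of $v$ and $a_0$ ones outside it. Then $e(y'')=e(y)+\pi(v')$ is uniform over $\binom a{a_1}\binom{n-a}{a_0}$ values. The zero coordinates ensure that $n-a-a_0\ge n/2\ge a_0$. Since $\binom{i+j}i\ge2^{\min(i,j)}$, the number of values is at least

$$2^{\min(a_0+a_1,\ a_0+a-a_1)}.$$

The two quantities in the minimum are the weights of the nonzero codewords $v'$ and $v+v'$. Both are at least $\beta n$. □

The last lemma allows errors, so that it can be used again in Section 6. A *random scheme* with parameters $N,Q,L$ consists of the following random objects, which may be correlated in any way:

- a map $f:X\to\Sigma^L$;
- for each $c\in LIN_n$, a series $g(c)$ of rank at most $N$;
- for each $z\in\Sigma^L$, a decision tree $h_z$ that makes at most $Q$ queries.

Put $\Lambda=|\Sigma|nL$.

**Lemma 10** *Suppose that a random scheme satisfies*

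(a) *for all $c\in LIN_n$, $w,w'\in X$ and $0\le t\le L$, the word $z=f(w)*_tf(w')$ has $\Pr[h_z^c\ne g(c)(z)]\le\delta$;*

(b) *for all $w\in X$, $\ \Pr[h_{f(w)}^{\{w\}}\ne h_{f(w)}^{\emptyset}]\ge1/2$.*

*Then*

$$\delta+80\Lambda NQ\,2^{-\beta n}\ \ge\ \frac1{1600\Lambda^2N}.$$

**Proof:** Choose $K=2^d$ with $40\Lambda N\le K<80\Lambda N$, and let $\eta=QK2^{-\beta n}$. It suffices to show that $\delta+\eta\ge1/(20\Lambda K)$. If $d>\beta n$ then $\eta>1$, so assume $d\le\beta n$.

Draw $e$ as in Lemma 9, independently of the scheme. Apply Lemma 8 with

$$z_y=f(e(y)),\qquad\varphi_y(z)=h_z^{\{e(y)\}},\qquad A_H=g(e(H)).$$

Consider a test $(H,t,y,y')$, and let $z=z_y*_tz_{y'}$. The scheme and the two points $e(y),e(y')$ determine the run of $h_z$ on the oracle $\{e(y)\}$. The run on the oracle $e(H)$ is the same, unless the first run queries $e(y'')$ for some $y''\in H\setminus\{y\}$. By Lemma 9(iii), this has probability at most $\eta$. By (a), the run on $e(H)$ returns $A_H(z)$ except with probability $\delta$. Thus $\mathbf E\Delta\le dLK^2(\delta+\eta)$, and

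$$\mathbf E\operatorname{rank}M_0\le1+8\Lambda N+4\Lambda K^2(\delta+\eta).\tag{2}$$

For a bound in the other direction, let

$$B(y,y')=h_{z_{y'}}^{\{e(y)\}}-h_{z_{y'}}^{\emptyset}.$$

Then $M_0-B$ has rank at most one. By (b), the expected number of nonzero diagonal entries of $B$ is at least $K/2$. For $y\ne y'$, the entry $B(y,y')$ can be nonzero only if the run of $h_{z_{y'}}$ on $\emptyset$ queries $e(y)$. That run is determined by the scheme and $e(y')$, so by Lemma 9(iii) this has probability at most $Q2^{-\beta n}=\eta/K$. The expected number of nonzero entries off the diagonal is therefore at most $K\eta$, and

$$\mathbf E\operatorname{rank}M_0\ge K/2-K\eta-1.\tag{3}$$

Together, (2) and (3) give $K/2\le10\Lambda N+5\Lambda K^2(\delta+\eta)$. Since $10\Lambda N\le K/4$, we obtain $\delta+\eta\ge1/(20\Lambda K)$. □

**Proof of Theorem 6:** For each $w\in X$, faithfulness gives $g(\{w\})\ne g(\emptyset)$. By Lemma 2, these series differ on a word of length less than $2N$. Pad that word with a new blank letter to length $L=2N-1$, and call the result $f(w)$. Let all series and simulators ignore blanks. This only repeats rows and columns of the Hankel matrices, so no rank increases.

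Repeat each simulator $O(n)$ times and take the most frequent output. Its error falls to $\delta=2^{-n}$, at a cost of $O(nQ)$ queries. Conditions (a) and (b) now hold, with $\Lambda=O(nN)$. Lemma 10 gives

$$O(n^2N^2Q)\,2^{-\beta n}\ge\Omega\big(1/(n^2N^3)\big).$$

Hence $N^5Q=\Omega(2^{\beta n}/n^4)$. □

## 5 Irreducible Problems

We can now answer the question of [10]. Let $R_{3CNF}$ and $R_{3DNF}$ be the restrictions of $R_{BF}$ to 3-CNF and 3-DNF formulas.

**Corollary 11** *None of $R_{BF}$, $R_{3CNF}$ and $R_{3DNF}$ query-reduces to $R_{DFA}$.*

**Proof:** Choose a 3-CNF formula of length $O(n\log n)$ for each member of $LIN_n$. A query reduction maps these formulas to pairwise inequivalent DFAs with at most $N=n^{O(1)}$ states. On words shorter than $2N$, the simulator makes $n^{O(1)}$ queries. Queries outside $X$ always have negative answers and can be dropped. This contradicts Theorem 6. For 3-DNF, use the complements in $X$ of the members of $LIN_n$, and negate the answers to queries in $X$. □

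The copying construction removes all head reversals. We next determine how many must be kept if queries are to be answered, and how much nondeterminism can replace them.

We use the construction in the following form, taken from the proof of [10, Theorem 12].

> (PW) For each $R\in\mathcal R_{\mathcal{LOG}}$ there is a polynomial $p=p(s,n)$ such that every $r\in R$ of length at most $s$ has a DFA $G_r$ with at most $p$ states which, for all $w\in X$, accepts $w^p$ iff $w\in c(r)$.

An NFA is *$k$-ambiguous* iff no word has more than $k$ accepting runs. A two-way DFA is *$k$-reversal* iff its head changes direction at most $k$ times on every input. Two-way DFAs start at the left endmarker and accept at the right one.

**Theorem 12** *Let $2\le k\le n/\log n$. The following hold both for $k$-ambiguous NFAs and for $k$-reversal two-way DFAs.*

(1) *Any assignment of inequivalent automata to the members of $LIN_n$, with a simulator that makes $2^{o(n)}$ queries, requires $2^{\Omega(n/k)}$ states.*

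(2) *Let $R\in\mathcal R_{\mathcal{LOG}}$. For representations of length at most $s$ and examples in $X$, there is a many-one reduction to automata with $2^{O(n/k)}\operatorname{poly}(s,n)$ states. Its word transformation and simulator are deterministic and run in polynomial time, and the simulator makes at most one query.*

**Proof:** (1) Suppose that the automata have at most $N$ states. By Theorem 6, it suffices to show that their languages have rank at most $(N+1)^{k+1}$ over $\mathbb Q$.

For an NFA, let $\rho(z)$ be the number of accepting runs on $z$. This series has rank at most $N$. The language is $1-\prod_{j=1}^k(1-\rho/j)$, which has rank at most $1+(N+1)^k$.

A two-way DFA on input $uv$ crosses the boundary between $u$ and $v$ at most $k+1$ times. The accepted pairs $(u,v)$ with a given sequence of states at these crossings form a rectangle. Different sequences give disjoint rectangles, and there are at most $(N+1)^{k+1}$ sequences.

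(2) As in [2], we add automata that detect malformed words. Let $f(w)=w^p$ and $L=np$, and regard a binary word of length $L$ as $p$ blocks of length $n$. Divide the $n$ coordinates into $j=\lfloor k/2\rfloor$ groups of size at most $\lceil n/j\rceil$.

For each group, build a DFA that stores those coordinates of the first block and accepts iff a later block disagrees with them. Restrict these DFAs, and also $G_r$, to inputs of length $L$. The union of the $j+1$ languages contains every word of length $L$ whose blocks are not all equal. It contains $w^p$ iff $w\in c(r)$, and it contains nothing of any other length. One query therefore suffices.

An NFA accepts this union with at most $j+1\le k$ accepting runs. A two-way DFA accepts it by running the DFAs in turn, with $2j\le k$ reversals. Both have the stated size. □

In particular, for linear size 3-CNF formulas and polynomially many states and queries, $k=\Theta(n/\log n)$ is necessary and sufficient.

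For rational $a\ge0$, let $R_a$ consist of the encodings $r$ of lists of at most $\lceil\log|r|\rceil^a$ DFAs, where $c(r)$ is the union of their languages. Thus $R_0$ is the DFA problem.

**Theorem 13** *Every $R_a$ is prediction-complete for $\mathcal R_{\mathcal{LOG}}$ in the sense of [10], but $R_b\trianglelefteq_QR_a$ iff $b\le a$.*

**Proof:** A list of DFAs can be counted and evaluated in logspace, and $R_a$ includes all single DFAs. Completeness therefore follows from [10, Theorem 12]. If $b\le a$, the identity is a query reduction.

Suppose that $b>a$ and $R_b\trianglelefteq_QR_a$. For a large integer $\lambda$, let $s=2^\lambda$ and $n=\lfloor\lambda^b\rfloor\lfloor\lambda/2\rfloor$. Given $c\in LIN_n$, divide its equations into $\lfloor\lambda^b\rfloor$ groups of size at most $\lfloor\lambda/2\rfloor$. The words of $X$ that violate a given group are accepted by a DFA with $O(n\sqrt s)$ states, which keeps a position counter and one partial sum per equation. After padding with unreachable states, $X\setminus c$ has a representation in $R_b$ of length between $s$ and $2s$.

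The reduction maps it to a list of $O(\lambda^a)$ DFAs with $2^{O(\lambda)}$ states each. Their product is a DFA with $N=2^{O(\lambda^{a+1})}$ states. On words shorter than $2N$, the simulator makes $Q=2^{O(\lambda^{a+1})}$ queries. Since $n=\Theta(\lambda^{b+1})$, we have a faithful encoding of $LIN_n$ with $NQ=2^{o(n)}$, contrary to Theorem 6. □

## 6 Relaxations of Definitions

Definition 3 lets the simulator toss coins, but each concept has one fixed automaton. Suppose instead that the automaton is also random. Repetition may then fail to reduce the error, and the error probability becomes a resource.

A random scheme is a *reduction with error $\delta$* iff it satisfies condition (a) of Lemma 10 and $\Pr[g(c)(f(w))\ne c(w)]\le\delta$ for all $c$ and $w$. The simulator is thus required to be accurate only on splices of two transformed examples.

**Theorem 14**

(1) *Every reduction with error $\delta$ for $LIN_n$ with $N,Q,L\le2^{\beta n/7}$ satisfies $\delta N=\Omega(1/(nL)^2)$.*

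(2) *Let $R\in\mathcal R_{\mathcal{LOG}}$ and $0<\delta<1$. For representations of length at most $s$ and examples in $X$, there is a reduction to random DFAs with $\operatorname{poly}(s,n)/\delta$ states. It preserves labels exactly, its word length $L=\operatorname{poly}(s,n)$ does not depend on $\delta$, and its one-query simulator errs with probability at most $\delta$ on each word.*

**Proof:** (1) We may assume $\delta\le1/8$. The word $f(w)$ is itself a splice. So with probability at least $1-4\delta\ge1/2$, we have both $h_{f(w)}^{\{w\}}=1$ and $h_{f(w)}^\emptyset=0$. This is condition (b). The bounds on the parameters give $\Lambda^3N^2Q\,2^{-\beta n}=o(1)$, so Lemma 10 yields $\delta\ge1/(3200\Lambda^2N)$.

(2) We add a standard linear fingerprint to (PW). Let $f(w)=w^p$ and $L=np$. The set $W=\{w^p:w\in X\}$ is a linear subspace of $GF(2)^L$. Choose $\lceil\log(1/\delta)\rceil$ vectors independently and uniformly from $W^\perp$.

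The DFA runs $G_r$, counts letters, and accumulates the inner products of its input with these vectors. It accepts iff the length is $L$, all inner products vanish, and $G_r$ accepts. It has $O(pL/\delta)$ states.

The simulator queries $w$ on input $w^p$, and answers negatively on every other word. It can be wrong only if a word of length $L$ outside $W$ is orthogonal to all the chosen vectors. For a fixed word this has probability at most $\delta$. □

Thus a reduction with polynomial $N$, $Q$ and $L$ can achieve any prescribed inverse polynomial error, but cannot achieve negligible error.

A second relaxation gives the simulator information about the concept, such as a well-chosen list of positive examples. Let $LIN_n^m$ be the class of sets $c\subseteq\{1,\dots,m\}\times X$ all of whose slices $c_i=\{w:(i,w)\in c\}$ lie in $LIN_n$.

A *reduction with $a$ bits of advice* for this class consists of a word transformation $f$ into $\Sigma^L$, series $g(c)$ of rank at most $N$, strings $\alpha(c)\in\{0,1\}^a$, and deterministic $Q$-query decision trees $h_{z,\alpha}$. We require

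$$g(c)(f(x))=c(x)\qquad\text{and}\qquad h^c_{z,\alpha(c)}=g(c)(z)$$

for all $c$, all examples $x$, and all $z\in\Sigma^L$. Transformed words of unequal lengths can be padded with blanks, as before.

**Theorem 15** *If $a<m/(8n)$, then every reduction with $a$ bits of advice for $LIN_n^m$ satisfies $NQL\ge2^{\Omega(n)}$.*

**Proof:** Choose $K=2^d$ and $\eta=QK2^{-\beta n}$ as in Lemma 10. If $d>\beta n$ we are done. Otherwise let $\nu$ be the distribution of $e(H)$, for $e$ as in Lemma 9 and an independent uniform half-cube $H$. By Lemma 9(ii), a set drawn from $\nu$ contains any given point with probability at most $K2^{-n}/2$. Put $\theta=1/(8n)$.

*Fixing the advice.* Draw the $m$ slices independently from $\nu$, and condition on the most likely advice string $\alpha$. The resulting distribution $P$ satisfies $P\le2^a\nu^m$ pointwise. Choose a maximal set $J$ of slice indices for which some values $c_J^*$ satisfy

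$$P(c_J=c_J^*)\ge2^{\theta|J|}\,\nu^{|J|}(c_J^*)>0.$$

The empty set qualifies, and any such set has $|J|\le a/\theta<m$. Let $P'$ be $P$ conditioned on $c_J=c_J^*$. By maximality, for every nonempty $I$ disjoint from $J$ and all values $\gamma_I$,

$$P'(c_I=\gamma_I)\le2^{\theta|I|}\,\nu^{|I|}(\gamma_I).\tag{4}$$

Fix $j\notin J$. Call a set $\gamma$ *good* iff $P'(c_j=\gamma)\ge\nu(\gamma)/2>0$, and let $\tau$ be the $\nu$-measure of the sets that are not good. By (4), and since $2^\theta\le1+\theta$,

$$1\le2^\theta(1-\tau)+\tau/2\le1+\theta-\tau/2.$$

Hence $\tau\le2\theta$.

*Planting the cube.* Draw $e$. The expected number of $H$ for which $e(H)$ is not good is $2d\tau\le1/2$. So with probability at least $1/2$, all the sets $e(H)$ are good.

When they are, draw for each $H$ a concept $c^H$ from $P'$ conditioned on $c_j=e(H)$. Every $c^H$ has advice $\alpha$. For $i\notin J\cup\{j\}$ and $w\in X$, goodness and (4) with $I=\{i,j\}$ give

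$$\Pr[w\in c_i^H\mid e]\le2\cdot2^{2\theta}\cdot K2^{-n}/2\le2K2^{-n}.\tag{5}$$

Let $O_y$ be the oracle that agrees with $c_J^*$ on the slices in $J$, and otherwise contains only $(j,e(y))$. Apply Lemma 8 with

$$z_y=f(j,e(y)),\qquad\varphi_y(z)=h_{z,\alpha}^{O_y},\qquad A_H=g(c^H).$$

*Counting failures.* A test $(H,t,y,y')$ can fail only if the run on $O_y$ queries a point of $c^H\setminus O_y$. This run is determined by $e(y)$ and $e(y')$. By Lemma 9(iii), the probability that it queries such a point in slice $j$ is at most $\eta$. By (5), the probability that all $e(H)$ are good and it queries such a point in another slice is at most $2QK2^{-n}\le2\eta$. So the probability that all $e(H)$ are good and some test fails is at most $3dLK^2\eta$.

Suppose that this quantity is less than $1/2$. Then in some outcome all $e(H)$ are good and no test fails. For $y\ne y'$, choose $H$ containing $y$ but not $y'$. The tests with $t=0$ and $t=L$ give

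$$\varphi_y(z_{y'})=A_H(z_{y'})=0\qquad\text{and}\qquad\varphi_y(z_y)=A_H(z_y)=1.$$

Thus $M_0$ is the identity matrix. Lemma 8 gives $K\le1+8\Lambda N$, contrary to $K\ge40\Lambda N$.

We conclude that $3dLK^2\eta\ge1/2$. Substituting for $K$ and $\eta$ gives $n^4L^4N^3Q=\Omega(2^{\beta n})$. □

When $m\le2^n$, each member of $LIN_n^m$ has a formula with $O(mn)$ leaves, with the slice index written in binary. Given a size bound $s$ and a constant $0<\epsilon<1$, take $n=\lfloor s^{\epsilon/3}\rfloor$ and $m=\Theta(s/n)$. Theorem 15 shows that a reduction for formulas with $s$ leaves has $NQL\ge2^{\Omega(s^{\epsilon/3})}$, even with $s^{1-\epsilon}$ bits of advice.

This amount of advice is nearly the largest possible. A string of $O(s\log s)$ bits can describe the whole formula, and the simulator can then evaluate the DFA of (PW) without any queries.

## 7 Conclusion

The reduction from formulas to DFAs cannot be extended to membership queries in the sense of Definition 4. The obstruction is a rank inequality. It holds whether or not one-way functions exist, and it already appears for sparse linear systems, which are easy to predict. For that reason our results do not show that formulas are unpredictable with queries. They show that an automaton learner cannot be made to predict formulas by encoding them and simulating its queries.

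Several questions remain. Can the dependence on the word length $L$ be removed from Theorem 14(1)? Does monotone DNF query-reduce to DFAs? Our way of hiding a cube does not apply to it, because queries can extract a whole term from one positive example. Do decision trees query-reduce to DFAs? They have small weighted automata [4], so a negative answer would need more than rank. Finally, Horn clause implication is prediction-complete for polynomial time [10]. Can one prove, without assumptions, that formulas do not query-reduce to it?
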